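# Nonparametric identification of infinite-memory Wiener systems from noisy input and output

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Wiener system is identified when both its input and its output are measured with additive noise. The two noises are stationary and independent of each other and of the input, but otherwise arbitrary and unknown. The input is white noise, possibly passed through an unknown minimum-phase filter. Its density can have any shape but has an exponential moment. The memory is infinite and fades at most exponentially. The characteristic is any Borel function that is nonconstant on some interval on which the inner signal has positive density. We show that the observations determine the input distribution, both subsystems, and both noise distributions, up to trivial normalizations, unless the input is Gaussian and the characteristic is affine. A strongly consistent estimate is given for Lipschitz characteristics, exponentially stable filters, and mixing noise.**

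***Index Terms*—Errors in variables, identifiability, nonparametric identification, system identification, Wiener system.**

## I. INTRODUCTION

MEASURING the input of a system is often no easier than measuring its output. Nonparametric methods for Wiener systems nevertheless usually take the input as known exactly. This is so for Gaussian inputs, [1], [2], and for non-Gaussian ones, [3], [4], [5]. Our starting point is the estimate of Greblicki [6], which works for an input density of any shape. It averages outputs that follow runs of nearly equal inputs, and its asymptotic bias comes from the inputs preceding the run. When the input is measured with noise, no run fixes the inner signal, and it is not clear that the characteristic is determined at all.

Errors in variables have been studied mainly for two kinds of systems. The first kind is linear. Reiersøl [7] showed that the slope of a line is identifiable unless the regressor is Gaussian, and higher-order cumulants give dynamic versions, [8], [9]. The second kind is nonlinear but memoryless, and the noise distribution is then usually assumed known, [10]. Schennach and Hu [11] removed that assumption for smooth characteristics with finitely many oscillations and nonvanishing characteristic functions, apart from a parametric family of exceptions. Gassiat, Le Corff, and Lehéricy [12] allow arbitrary noise. They require signal tails lighter than Gaussian and a condition on the complex zeros of the joint transform, which can fail for noninvertible characteristics. For Wiener systems, Mu and Chen [13] treated a Gaussian input with ARMA noises.

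We prove a counterpart of Reiersøl's theorem for Wiener systems whose memory is infinite and fades at most exponentially. The only exception is the linear Gaussian one. The characteristic need not be continuous or invertible, though it must vary on some interval on which the inner signal has positive density. The input is white or minimum-phase filtered white noise having a density and an exponential moment. The two independent stationary noises may have any distributions and any dependence in time. For non-Gaussian inputs, the result extends to any nonaffine memoryless output channel.

The proof uses the remote past, i.e., the part of the convolution that causes the bias in [6]. A remote input sample acts on the output distribution almost linearly, however rough the characteristic is. The output therefore plays the role of a second measurement of that sample, as in Kotlarski's identity [14]. The linear term gives the cumulant generating function of the input up to a factor, and the quadratic term gives the factor. We also obtain a consistent estimate, but no convergence rate.

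## II. THE PROBLEM

The input $U_n$ and the inner signal $V_n$ are

$$U_n=\sum_{j\ge0}h_j\xi_{n-j},\qquad V_n=\sum_{j\ge0}k_jU_{n-j}=\sum_{j\ge0}g_j\xi_{n-j},\tag{1}$$

where $g=k*h$. We observe only

$$X_n=U_n+\varepsilon_n,\qquad Y_n=m(V_n)+Z_n.\tag{2}$$

The processes $\{\xi_n\}$, $\{\varepsilon_n\}$, $\{Z_n\}$ are stationary and mutually independent. Their distributions are unknown, and so are $h$, $k$, and $m$. By $\|\cdot\|$ we denote the $\ell^1$ norm. We make four assumptions.

**A1.** The $\xi_n$ are i.i.d. with zero mean. Their distribution $P$ has a density, and $Ee^{2\delta|\xi_0|}<\infty$ for some $\delta>0$.

**A2.** Both $h$ and $k$ are summable, $h_0=1$, and $h$ has a summable causal convolution inverse $h^{-1}$. The first nonzero $k_j$ equals 1.

The zero mean and the two unit coefficients only fix origins and scales. For a white input, $h=(1,0,0,\dots)$.

**A3.** Let $g_1^*\ge g_2^*\ge\cdots$ be the nonzero numbers $|g_j|$ in decreasing order. There are infinitely many of them and, for some $N>0$,

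$$g_l^*\ge e^{-Nl},\qquad l\ge1.\tag{3}$$

This holds whenever $\sum g_jz^j$ is rational and not a polynomial. Indeed, $g$ then eventually obeys a linear recursion of some order $d\ge1$ with an invertible companion matrix. Hence $\max(|g_j|,\dots,|g_{j+d-1}|)\ge c\rho^j$ for large $j$, with $c,\rho>0$. Thus A3 covers every stable state-space subsystem with an infinite impulse response and a white input. It also covers a memoryless system with a nonwhite autoregressive input.

The functions $e^{sx}\,dP/dx$, $|s|\le\delta$, form a compact subset of $L^1$. By the Riemann–Lebesgue lemma, there is therefore an $R$ such that

$$\bigl|Ee^{(s+i\omega)\xi_0}\bigr|\le e^{-5N}\quad\text{for }|s|\le\delta,\ |\omega|\ge R.\tag{4}$$

By Lemma 1 in the Appendix, $V_n$ then has a continuous density $f_V$. We put $\mathcal O=\{v:f_V(v)>0\}$. Values of $m$ outside $\mathcal O$ do not affect the data.

**A4.** The characteristic $m$ is a Borel function, and there is an interval in $\mathcal O$ on which it is not a.e. constant.

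We call the system *linear Gaussian* if $P$ is Gaussian and $m$ is a.e. affine.

## III. THE ESTIMATE

### A. Identifiability

A *model* is a quadruple $\theta=(P,h,k,m)$ satisfying A1–A4, with the existence of a density weakened to (4). The true model is $\theta_0$. For finitely supported real sequences $\mathbf t,\mathbf u$, write $\mathbf t\cdot U=\sum t_nU_n$ and $\mathbf u\cdot m(V)=\sum u_nm(V_n)$, and let

$$\Phi(\mathbf t,\mathbf u)=Ee^{i\mathbf t\cdot X+i\mathbf u\cdot Y},\qquad \Phi_\theta(\mathbf t,\mathbf u)=E_\theta e^{i\mathbf t\cdot U+i\mathbf u\cdot m(V)}.$$

With $\Phi_\varepsilon$ and $\Phi_Z$ denoting the characteristic functions of the noises,

$$\Phi(\mathbf t,\mathbf u)=\Phi_{\theta_0}(\mathbf t,\mathbf u)\Phi_\varepsilon(\mathbf t)\Phi_Z(\mathbf u).\tag{5}$$

As in [12], we eliminate both noises by cross-multiplication. The model $\theta=\theta_0$ solves

$$\Phi(\mathbf t,\mathbf u)\Phi_\theta(\mathbf t,0)\Phi_\theta(0,\mathbf u)=\Phi_\theta(\mathbf t,\mathbf u)\Phi(\mathbf t,0)\Phi(0,\mathbf u)\quad\text{for all }\mathbf t,\mathbf u.\tag{6}$$

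The difficulty lies in showing that there is no other solution. Tildes always refer to a second system or model.

*Theorem 1:* Let two systems (1), (2) satisfy A1–A4 and give the same distribution of $\{(X_n,Y_n)\}$. Let the first not be linear Gaussian. Then

$$\tilde P=P,\qquad \tilde h=h,\qquad \tilde k=k,\qquad \tilde m=m+b\ \text{ a.e. on }\mathcal O$$

for a constant $b$. Moreover, $\{\tilde\varepsilon_n\}$ is distributed as $\{\varepsilon_n\}$, and $\{\tilde Z_n+b\}$ as $\{Z_n\}$. In particular, $b=0$ if both output noises have zero mean.

*Proof:* The second model solves (6), so the first assertion follows from Lemma 6 in the Appendix.

On every finite set of times, $\Phi_{\theta_0}(\mathbf t,\mathbf u)$ is real analytic in $\mathbf t$ by A1. Hence $\Phi_{\theta_0}(\mathbf t,0)\ne0$ on a dense set, and (5) gives $\tilde\Phi_\varepsilon=\Phi_\varepsilon$.

Now fix $\mathbf u$. Since $e^{i\mathbf u\cdot m(V)}$ is a nonzero function of $\{U_n\}$, there is a finite set of times on which $\Phi_{\theta_0}(\cdot,\mathbf u)$ does not vanish identically. It is then nonzero at some $\mathbf t$ so small that $\Phi_\varepsilon(\mathbf t)\neq0$. Thus (5) gives $\Phi_Z(\mathbf u)=e^{ib\sum u_n}\tilde\Phi_Z(\mathbf u)$. ■

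### B. Other output channels

For non-Gaussian inputs, the output noise need not be additive. Replace the second equation in (2) by two requirements. The noise $\{\varepsilon_n\}$ is independent of $(\{\xi_n\},Y_0)$, and the conditional distribution of $Y_0$ given $\{\xi_n\}$ is $Q(\cdot\,|V_0)$ for an unknown Markov kernel $Q$. This allows quantization, multiplicative noise, and noise entering before the nonlinearity. Assumption A4 is replaced by the following one.

**A4′.** For some Borel set $B$, there is an interval in $\mathcal O$ on which $v\mapsto Q(B|v)$ is not a.e. affine.

If $\mathcal O=\mathbb R$, this says only that $Y_0$ is not independent of $V_0$.

*Theorem 2:* Let two such systems satisfy A1–A3 and A4′ and give the same distribution of $(Y_0,\{X_n\})$. Let $P$ not be Gaussian. Then $\tilde P=P$, $\tilde h=h$, $\tilde k=k$, and $\tilde Q(\cdot|v)=Q(\cdot|v)$ for almost every $v\in\mathcal O$.

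*Proof:* For small $\mathbf t$ with a given finite support, the input noise cancels in

$$\frac{E\{1_B(Y_0)e^{i\mathbf t\cdot X}\}}{Ee^{i\mathbf t\cdot X}}=\frac{E\{Q(B|V_0)e^{i\mathbf t\cdot U}\}}{Ee^{i\mathbf t\cdot U}}.$$

By Lemma 4, $Q(B|\cdot)$ and $\tilde Q(B|\cdot)$ are matched in the sense of (12) for every $B$. Apply Lemma 5, and let $B$ run over half-lines with rational endpoints. ■

### C. Convergence

For positive integers $N,R$, let $\Theta_{N,R}$ be the set of models such that

1. $Ee^{2|\xi_0|/N}\le N$, and (3) and (4) hold with $\delta=1/N$;
2. $|h_j|,\ |(h^{-1})_j|,\ |k_j|\le Ne^{-j/N}$ for all $j$;
3. $m$ has Lipschitz constant at most $N$, and $Em(V_0)=0$;
4. $f_V\ge1/N$ on some $[v_1,v_2]\subset[-N,N]$ with $|m(v_1)-m(v_2)|\ge1/N$.

Put $\Theta_L=\bigcup_{N,R\le L}\Theta_{N,R}$. List all pairs of finitely supported rational sequences on the positive integers as $(\mathbf t_q,\mathbf u_q)$, $q\ge1$. Allowing repetitions, arrange that the $q$th pair is supported in $\{1,\dots,q\}$ and that $\|\mathbf t_q\|+\|\mathbf u_q\|\le q$.

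Given $(X_1,Y_1),\dots,(X_n,Y_n)$, and with later observations replaced by zeros, define

$$\hat\Phi_n(\mathbf t,\mathbf u)=\frac1n\sum_{l=0}^{n-1}\exp\Bigl(i\sum_j(t_jX_{l+j}+u_jY_{l+j})\Bigr)$$

and

$$D_n(\theta)=\sum_{q\ge1}2^{-q}\Bigl|\hat\Phi_n(\mathbf t_q,\mathbf u_q)\Phi_\theta(\mathbf t_q,0)\Phi_\theta(0,\mathbf u_q)-\Phi_\theta(\mathbf t_q,\mathbf u_q)\hat\Phi_n(\mathbf t_q,0)\hat\Phi_n(0,\mathbf u_q)\Bigr|.$$

The algorithm takes the least $L\le n$ for which $\min_{\Theta_L}D_n\le n^{-1/4}$. It returns a measurably selected minimizer $(\hat P_n,\hat h_n,\hat k_n,\check m_n)$ of $D_n$ over $\Theta_L$, or a fixed model if there is no such $L$. The estimate of the characteristic is

$$\hat m_n(v)=\check m_n(v)+\frac1n\sum_{l=1}^nY_l.$$

No constant of the true system is used.

*Theorem 3:* Let the system (1), (2) satisfy A1–A4 and not be linear Gaussian. Let $m$ be Lipschitz, and let $h$, $h^{-1}$, and $k$ decay exponentially. Let $\{(\varepsilon_n,Z_n)\}$ be strongly mixing with summable mixing coefficients, and let $EZ_0=0$. Then, almost surely,

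$$\hat m_n\to m\quad\text{uniformly on bounded subsets of }\mathcal O,$$

$\|\hat k_n-k\|\to0$, $\|\hat h_n-h\|\to0$, and $\hat P_n\to P$ weakly.

*Proof:* Define $D$ as $D_n$ with $\Phi$ in place of $\hat\Phi_n$. Let $\theta_*$ be the true model with $m$ replaced by $m-Em(V_0)$. Then $D(\theta_*)=0$. Choosing first $N$ and then $R$ large, we see that $\theta_*\in\Theta_{L_*}$ for some $L_*$.

By Lemma 7, almost surely $D_n(\theta_*)\le n^{-1/4}$ for large $n$. The minimizers therefore eventually lie in the compact set $\Theta_{L_*}$, and every limit point $\theta$ has $D(\theta)=0$. By continuity and stationarity, $\theta$ solves (6). Lemma 6 shows that $\theta$ has the true $P,h,k$. Being continuous and centered, its characteristic equals $m-Em(V_0)$ on $\mathcal O$. Finally, $n^{-1}\sum Y_l\to Em(V_0)$ by the ergodic theorem. ■

## IV. EXAMPLES

The system simulated in [6] has a uniform white input, one pole at $1/2$, and a clipped sine as its characteristic. It satisfies A1–A4 and so remains identifiable under any independent stationary input noise.

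The following examples show that four of our restrictions cannot simply be dropped. In all of them the input is white, the $B_n$ are independent random signs, and all primitive processes are independent.

*The linear Gaussian case.* Let $U_n$ and $\varepsilon_n$ be standard Gaussian white noises, $m(v)=v$, and $Z_n=0$. Let a second system have the same $k$, a Gaussian input of variance 2, no input noise, and $\tilde m(v)=v/2$. Let $\tilde Z$ be Gaussian white noise of variance $1/2$ passed through $k$. Both observed processes are Gaussian and have the same spectra.

*Finite memory.* Let $k=(1,2,0,\dots)$, $m=\cos$, and $U_n=U_n'+\pi B_n$ with $U_n'$ Laplace distributed. Then $\cos V_n=-\cos(U'_n+2U'_{n-1})$. The same observations arise from the input $U'_n$, the noise $\varepsilon_n+\pi B_n$, and the characteristic $-\cos$. Only A3 fails.

*A locally constant characteristic.* Let $k_j=10^{-j}$, $m=\operatorname{sign}$, and $U_n=4B_n+U_n'$. Let $U_n'$ and $\varepsilon_n$ be white, with different zero-mean densities on $[-1,1]$. Then $m(V_n)=B_n$, so the distributions of $U'_n$ and $\varepsilon_n$ can be interchanged. Only A4 fails.

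*Heavy tails.* Let $m(v)=v$, and let both noises be white with characteristic functions supported in $[-1,1]$. The distribution of the data then involves the input characteristic function only at $|\omega|\le1+\|k\|$. For $T>5+\|k\|$, the densities $f(x)\propto(\sin x/x)^4$ and $f(x)(1+\cos Tx)$ are therefore indistinguishable. Thus, with arbitrary noises, finite variance cannot replace the exponential moment in A1.

## V. FINAL REMARKS

Under A1–A4, noise on the input of a Wiener system does not destroy identifiability, except in the linear Gaussian case. No calibration data, repeated measurements, or noise models are needed. Infinite memory is what makes this possible. It smooths the distribution of the inner signal for every input density, and it supplies arbitrarily small coefficients.

The estimate shows that recovery is possible, but it requires a nonconvex minimization and we have proved no rate for it. An efficient algorithm, and a description of the exceptional systems with finite memory, remain open.

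## VI. APPENDIX

### A. Tilted means

Fix $P,h,k$ as in a model. Write $V=V_0$ and $\kappa(s)=\log Ee^{s\xi_0}$. The function $\kappa$ is analytic, and $\kappa''>0$ on $[-\delta,\delta]$. For a real sequence $\mathbf s=(s_0,s_1,\dots)$ with $\|\mathbf s\|<\delta$, let $E_{\mathbf s}$ denote expectation with the weight

$$\exp\sum_{j\ge0}\bigl(s_j\xi_{-j}-\kappa(s_j)\bigr).$$

By Scheffé's lemma, this weight is $L^1$-continuous in $\mathbf s$. Under $E_{\mathbf s}$, the $\xi_{-j}$ are independent with cumulants $\kappa^{(r)}(s_j)$, and their moments of each order are uniformly bounded.

The factor counting in the first lemma is classical for infinite convolutions, cf. [15].

*Lemma 1:* Remove at most $q$ terms from the sum $V=\sum g_j\xi_{-j}$. Under $E_{\mathbf s}$, the rest has a $C^3$ density whose first three derivatives are bounded in $L^1$. The bound depends on $q$, but not on $\mathbf s$ or on which terms are removed.

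*Proof:* The characteristic function $\varphi$ of the rest is a product over $j$. By (3), at least $N^{-1}\log(|\omega|/R)-1$ indices have $|g_j\omega|\ge R$. By (4) and $Ee^{s\xi_0}\ge1$, each corresponding factor has modulus at most $e^{-5N}$. Hence $|\varphi(\omega)|\le C_q(1+|\omega|)^{-5}$.

Differentiation gives a sum over $j$ of terms bounded by $C|g_j|$ times the product with one more factor removed. Thus $\varphi'$ obeys a bound of the same form. The density $\rho$ is therefore $C^3$, and Plancherel's theorem bounds $\int(1+v^2)|\rho^{(r)}(v)|^2dv$ for $r\le3$. The Cauchy–Schwarz inequality gives the $L^1$ bound. ■

For a bounded complex Borel function $F$, we can now define

$$M_r(\mathbf s)=\frac{d^r}{dw^r}E_{\mathbf s}F(V+w)\Big|_{w=0},\qquad r=0,1,2.$$

These functions are bounded. Write $\partial_j=\partial/\partial s_j$. The next lemma is a form of the cumulant expansion of Stein's identity, see [16].

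*Lemma 2:* Uniformly in $j$ and $\|\mathbf s\|<\delta$,

$$\partial_jM_0=g_j\kappa''(s_j)M_1+\tfrac12g_j^2\kappa'''(s_j)M_2+O(|g_j|^3),\tag{7}$$

$$\partial_jM_1=g_j\kappa''(s_j)M_2+O(g_j^2).\tag{8}$$

Moreover, for $r=0,1,2$,

$$|M_r(\mathbf s)-M_r(\mathbf s')|\le C\sum_j|g_j|\,|s_j-s_j'|.\tag{9}$$

The derivative of $M_0$ in a summable direction $\mathbf a$ equals $\sum_ja_j\partial_jM_0$.

*Proof:* Let $\xi=\xi_{-j}$ and $G(w)=E_{\mathbf s}F(w+V-g_j\xi)$. This function does not depend on $s_j$, and its first three derivatives are uniformly bounded by Lemma 1. We have

$$M_r=E_{\mathbf s}G^{(r)}(g_j\xi),\qquad \partial_jM_r=\operatorname{cov}_{\mathbf s}\bigl(\xi,G^{(r)}(g_j\xi)\bigr).$$

Every polynomial $\Gamma$ of degree at most two satisfies

$$\operatorname{cov}_{\mathbf s}(\xi,\Gamma(\xi))=\kappa''(s_j)E_{\mathbf s}\Gamma'(\xi)+\tfrac12\kappa'''(s_j)E_{\mathbf s}\Gamma''(\xi).$$

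By Taylor's formula, this holds for $\Gamma(x)=G(g_jx)$ with an error $O(|g_j|^3)$, which is (7). Linear approximation of $G'(g_jx)$ gives (8). Constant approximation of $G''(g_jx)$ gives $\partial_jM_2=O(|g_j|)$.

Inequality (9) follows for finitely supported sequences. If $\mathbf s'\to\mathbf s$ in $\ell^1$, then $E_{\mathbf s'}F(V+w)$ converges uniformly in $w$ and has a bounded third derivative. Its first two derivatives thus converge too, and (9) extends by truncation. Finally, the directional derivative is $\operatorname{cov}_{\mathbf s}(\sum a_j\xi_{-j},F(V))$, and the series converges in $L^1$. ■

*Lemma 3:* If $F$ is not a.e. affine on some interval in $\mathcal O$, then $M_1(\eta g)M_2(\eta g)\ne0$ for all sufficiently small real $\eta\ne0$.

*Proof:* Under $E_{\eta g}$, the density of $V$ is $e^{\eta v}f_V(v)/Ee^{\eta V}$. Hence

$$(-1)^rM_r(\eta g)\,Ee^{\eta V}=\int F(v)\bigl(e^{\eta v}f_V(v)\bigr)^{(r)}dv.\tag{10}$$

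Fix $0<\eta_0<\delta/\|g\|$. Lemma 1 at $\pm\eta_0g$, Leibniz's rule, and induction on $l$ show that $e^{\eta_0|v|}f_V^{(l)}\in L^1$ for $l\le2$. The right-hand side of (10) is therefore analytic in the strip $|\operatorname{Re}\eta|<\eta_0$.

Suppose that its zeros accumulate at 0 for $r=1$ or $r=2$. It then vanishes on the imaginary axis. Fourier inversion gives $\int F\,(\chi f_V)^{(r)}=0$ for all $\chi\in C_c^\infty$, and by approximation for all $\chi\in C_c^2$. Taking $\chi=\chi_0/f_V$ with $\chi_0\in C_c^\infty(\mathcal O)$, we find that $F^{(r)}=0$ in $\mathcal O$ as a distribution. This contradicts the hypothesis. ■

### B. Uniqueness

We now compare two models.

*Lemma 4:* Let $A$ and $\tilde A$ be bounded random variables in the two models. Suppose that, for every finite set of times,

$$\frac{E\{Ae^{\mathbf t\cdot U}\}}{Ee^{\mathbf t\cdot U}}=\frac{E\{\tilde Ae^{\mathbf t\cdot\tilde U}\}}{Ee^{\mathbf t\cdot\tilde U}}\tag{11}$$

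for all sufficiently small purely imaginary $\mathbf t$ supported there. Then (11) holds for all real $\mathbf t$ with $\|\mathbf t\|<\delta'=\min(\delta/\|h\|,\tilde\delta/\|\tilde h\|)$.

*Proof:* For a fixed finite support, the four expectations are analytic in the tube $\|\operatorname{Re}\mathbf t\|<\delta'$. The cross-multiplied identity therefore holds throughout the tube. For real $\mathbf t$ the denominators are positive. Summable $\mathbf t$ are reached by truncation. ■

Since $\sum_{j\ge0}t_jU_{-j}=\sum_{j\ge0}(h*\mathbf t)_j\xi_{-j}$, the conclusion of Lemma 4 for $A=F(V)$ and $\tilde A=\tilde F(\tilde V)$ implies

$$M_0(h*\mathbf t)=\tilde M_0(\tilde h*\mathbf t)\quad\text{for }\mathbf t=(t_0,t_1,\dots),\ \|\mathbf t\|<\delta'.\tag{12}$$

We call bounded Borel functions $F,\tilde F$ *matched* if (12) holds.

*Lemma 5:* Consider two triples $(P,h,k)$ and $(\tilde P,\tilde h,\tilde k)$ as in a model. Suppose that at least one of $P,\tilde P$ has a density and that at least one is not Gaussian. Suppose that, in some matched pair, $F$ is not a.e. affine on an interval in $\mathcal O$. Suppose also that, in some matched pair, $\tilde F$ is not a.e. affine on an interval in $\tilde{\mathcal O}$. Then the triples coincide, and $F=\tilde F$ a.e. on $\mathcal O$ for every matched pair.

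*Proof:* By symmetry, let $\tilde P$ be non-Gaussian. Then $\tilde\kappa''$ is not constant in any neighborhood of 0. Denote the $j$th unit sequence by $\mathbf e_j$. All tilts below lie in a sufficiently small fixed ball of $\ell^1$.

*Step 1: The input filter.* Put $d=\tilde h*h^{-1}$ and $a=h*\tilde h^{-1}$, so that $d_0=a_0=1$. For a matched pair, $M_0(\mathbf s)=\tilde M_0(d*\mathbf s)$. Differentiating with respect to $s_j$ at $\mathbf s=a*\mathbf x$, we get

$$(\partial_jM_0)(a*\mathbf x)=\sum_{l\ge0}d_l\,\partial_{j+l}\tilde M_0(\mathbf x).$$

The set $J$ of indices with $|\tilde g_j|=\max_{l\ge j}|\tilde g_l|>0$ is infinite. For $j\in J$, (7) gives

$$g_j\kappa''\bigl((a*\mathbf x)_j\bigr)M_1(a*\mathbf x)+O(g_j^2)=\tilde M_1(\mathbf x)\sum_{l\ge0}d_l\tilde g_{j+l}\tilde\kappa''(x_{j+l})+O(\tilde g_j^2).\tag{13}$$

By Lemma 3, there are a matched pair and an $\mathbf x$ with $M_1(a*\mathbf x)\ne0$. Since $g_j\to0$, (13) then shows that $g_j=O(|\tilde g_j|)$ on $J$. Passing to an infinite subset of $J$, we may assume that the finite limits

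$$\lambda=\lim\frac{g_j}{\tilde g_j},\qquad \gamma=\lim\sum_{l\ge1}d_l\frac{\tilde g_{j+l}}{\tilde g_j}$$

exist. All limits in $j$ are henceforth taken along this subset.

Fix $L\ge1$ and small reals $s,s'$. In (13), replace $\mathbf x$ by $\mathbf x+s\mathbf e_j+s'\mathbf e_{j-L}$, divide by $\tilde g_j$, and let $j\to\infty$. By (9), the replacement does not change $M_1$ or $\tilde M_1$ in the limit. Hence, for every matched pair and every small $\mathbf x$,

$$\lambda\,\kappa''(s+a_Ls')\,M_1(a*\mathbf x)=\tilde M_1(\mathbf x)\bigl(\tilde\kappa''(s)+\gamma\tilde\kappa''(0)\bigr).\tag{14}$$

By Lemma 3, we can choose the pair and $\mathbf x$ so that $\tilde M_1(\mathbf x)\ne0$. The right-hand side is then nonconstant in $s$. Therefore $\lambda M_1(a*\mathbf x)\ne0$, and $\kappa''$ is nonconstant. The right-hand side does not depend on $s'$, so $a_L=0$. As $L$ was arbitrary, $\tilde h=h$, and consequently $\gamma=0$.

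*Step 2: The input distribution up to a factor.* Now $M_0=\tilde M_0$, and (14) reads

$$\lambda\kappa''(s)M_1(\mathbf x)=\tilde\kappa''(s)\tilde M_1(\mathbf x).$$

Both distributions have zero mean, so $\tilde\kappa=c\kappa$ near 0 for some $c>0$. Thus $\tilde M_1=(\lambda/c)M_1$ near the origin for every matched pair. Apply $\partial_j$ to this identity, use (8), divide by $\tilde g_j$, and let $j\to\infty$. This gives $\tilde M_2=(\lambda/c)^2M_2$.

*Step 3: The factor.* Insert these exact relations into $\partial_jM_0=\partial_j\tilde M_0$. Since $\lambda\neq0$, (7) yields

$$(g_j-\lambda\tilde g_j)\kappa''(s_j)M_1(\mathbf s)+\tfrac12\Bigl(g_j^2-\frac{\lambda^2}{c}\tilde g_j^2\Bigr)\kappa'''(s_j)M_2(\mathbf s)=O(|g_j|^3).$$

By Lemma 3, choose a matched pair and an $\mathbf x$ with $M_1(\mathbf x)M_2(\mathbf x)\neq0$. Put $\mathbf s=\mathbf x+s\mathbf e_j$ and divide by $g_j^2$. Using (9), we obtain

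$$\lim\frac{g_j-\lambda\tilde g_j}{g_j^2}=-\frac12\Bigl(1-\frac1c\Bigr)\frac{\kappa'''(s)}{\kappa''(s)}\,\frac{M_2(\mathbf x)}{M_1(\mathbf x)}$$

for every small $s$. The left-hand side does not depend on $s$.

If $c\ne1$, it follows that $\kappa''(s)=\sigma^2e^{\beta s}$, where $\beta\ne0$ because $\kappa''$ is nonconstant. Then $\kappa(s)=\sigma^2(e^{\beta s}-1-\beta s)/\beta^2$, so $\xi_0$ is a multiple of a centered Poisson variable. Its characteristic function has modulus one at arbitrarily large arguments, contrary to (4). Hence $c=1$ and $\tilde P=P$.

*Step 4: The two subsystems.* Drive both models with the same $\xi_n$. Let

$$S_p=\sum_{j\le p}g_j\xi_{-j},\qquad F_p(v)=EF(v+V-S_p).$$

By Lemma 1, $F_p$ is $C^1$ with a bounded derivative. For $\mathbf s$ supported in $\{0,\dots,p\}$, we have $M_0=E_{\mathbf s}F_p(S_p)$ and $M_1=E_{\mathbf s}F_p'(S_p)$. Uniqueness of Laplace transforms gives $F_p(S_p)=\tilde F_p(\tilde S_p)$ almost surely.

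The vector $(\xi_0,\dots,\xi_{-p})$ has a density, and the gradient of a $C^1$ function vanishes a.e. on its zero set. Therefore, almost surely,

$$g_jF_p'(S_p)=\tilde g_j\tilde F_p'(\tilde S_p),\qquad 0\le j\le p.$$

By Lemma 3 and (9), there is a matched pair with $M_1\ne0$ at a finitely supported point. For this pair, $F_p'(S_p)\neq0$ with positive probability for all large $p$. Thus $(g_0,\dots,g_p)$ is a multiple of $(\tilde g_0,\dots,\tilde g_p)$. The first nonzero entry of each equals 1, so $\tilde g=g$ and $\tilde k=k$.

For any matched pair, $M_0(\eta g)=\tilde M_0(\eta g)$ now gives $\int(F-\tilde F)f_Ve^{\eta v}dv=0$ for small $\eta$. Hence $F=\tilde F$ a.e. on $\mathcal O$. ■

*Lemma 6:* Let the system (1), (2) satisfy A1–A4 and not be linear Gaussian. If a model $\tilde\theta$ solves (6), then $\tilde P=P$, $\tilde h=h$, $\tilde k=k$, and $\tilde m-m$ is a.e. constant on $\mathcal O$.

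*Proof:* Let $\mathbf u$ have a given finite support and be so small that $\Phi_Z(\mathbf u)$, $\Phi_{\theta_0}(0,\mathbf u)$, and $\Phi_{\tilde\theta}(0,\mathbf u)$ are nonzero. Substitute (5) into (6) and cancel the noise factors for small $\mathbf t$. We obtain the hypothesis of Lemma 4 for

$$A=\frac{e^{i\mathbf u\cdot m(V)}}{\Phi_{\theta_0}(0,\mathbf u)},\qquad \tilde A=\frac{e^{i\mathbf u\cdot\tilde m(\tilde V)}}{\Phi_{\tilde\theta}(0,\mathbf u)}.\tag{15}$$

In particular, $F_u=e^{ium}/Ee^{ium(V_0)}$ and its counterpart $\tilde F_u$ are matched for all small real $u$.

We shall use the following fact.

(E) If $\psi$ is real and $e^{i\psi/l}$ is a.e. constant on a set for every large integer $l$, then $\psi$ is a.e. constant on that set.

Indeed, almost every difference $\psi(v)-\psi(v')$ lies in $2\pi l\mathbb Z$ for all large $l$.

*Case 1: One of $P,\tilde P$ is not Gaussian.* An affine function of constant modulus on an interval is constant. By A4 and (E), some $F_u$ and some $\tilde F_{u'}$ are therefore nonaffine as required in Lemma 5. That lemma gives equality of the triples and $F_u=\tilde F_u$ a.e. on $\mathcal O$. Apply (E) to $\tilde m-m$.

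*Case 2: Both are Gaussian.* Now $\mathcal O=\mathbb R$, and $m$ is not a.e. affine. Call a function a *tone* if it equals $Ce^{iav}$ a.e. with a real $a$. If $e^{im/l}$ were a tone for every integer $l\ge1$, its frequency would be $a/l$ with a fixed $a$. Then (E) would make $m(v)-av$ constant. Hence $e^{im/l}$ is not a tone for some $l$, nor for any multiple of that $l$. There are thus arbitrarily small $u$ for which $F_u$ is not a tone. Call them *good*.

The weight $e^{\mathbf t\cdot U}$ leaves covariances unchanged and shifts the mean of $V_n$ by $w_n(\mathbf t)=\operatorname{cov}(V_n,\mathbf t\cdot U)$. Put $G_u(w)=EF_u(V_0+w)$. By (11),

$$G_u(w_0(\mathbf t))=\tilde G_u(\tilde w_0(\mathbf t)).$$

Gaussian convolution is injective on bounded functions, so the analytic function $G_u$ is nonconstant for good $u$. The kernel of $\tilde w_0$ therefore lies in that of $w_0$. Since $w_0\ne0$, we get $w_0=\lambda\tilde w_0$ with $\lambda\ne0$. For the moment, replace $\tilde k$ by $\lambda\tilde k$ and $\tilde m(v)$ by $\tilde m(v/\lambda)$. The cross-covariances of $U$ and $V$ then agree in the two models, and $G_u=\tilde G_u$ for all small $u$.

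Suppose that $\operatorname{var}V_0\ne\operatorname{var}\tilde V_0$. Cancelling the smaller Gaussian factor shows that one of $F_u,\tilde F_u$ is a.e. a Gaussian convolution of the other. This convolution is an entire function $H$ of order at most two. On the real axis it has a bounded derivative and a constant nonzero modulus. Hence $H(z)\overline{H(\bar z)}$ is a nonzero constant, and $H$ has no zeros.

By Hadamard's theorem, $H=Ce^{iq}$ with a real polynomial $q$ of degree at most two. Boundedness of $H'$ makes $q$ affine. Thus $H$ is a tone and, by injectivity, so are both $F_u$ and $\tilde F_u$. This is impossible for good $u$. The variances are therefore equal, so $F_u=\tilde F_u$ a.e., and $\tilde m-m$ is a.e. constant by (E).

Next fix $n\ge1$ and put $r_n=\operatorname{cov}(V_0,V_n)$. Use (15) with a small good $u$ at times $0$ and $n$. The forms $w_0,w_n$ are linearly independent, because a nonzero summable two-sided sequence is not proportional to its shift. Thus, for some $C\ne0$,

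$$E\{F_u(V_0+w)F_u(V_n+w')\}=C\,E\{F_u(\tilde V_0+w)F_u(\tilde V_n+w')\}$$

near $(w,w')=(0,0)$. Both Gaussian pairs are nondegenerate, so the identity holds everywhere by analyticity.

Let $\Sigma$ be the support of the distributional Fourier transform of $F_u$. Taking Fourier transforms, we find that $e^{(\tilde r_n-r_n)\omega\omega'}=C$ on $\Sigma\times\Sigma$. A bounded function that is not a tone has at least two points in its spectrum. Choose distinct $\omega_1,\omega_2\in\Sigma$ with $\omega_1\neq0$. Since $\omega_1^2\ne\omega_1\omega_2$, we get $\tilde r_n=r_n$.

Let $K$ be the frequency response of $k$, which is nonzero a.e., and let $S>0$ be the spectral density of $U$. We have shown that $KS$ and $|K|^2S$ are the same in both models. Hence so are $K$ and $S$. The normalization in A2 gives $\lambda=1$ and $\tilde k=k$. Uniqueness of the minimum-phase factorization of $S$ gives $\tilde h=h$ and $\tilde P=P$. ■

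### C. Compactness and sampling error

We use weak convergence for $P$, convergence in $\ell^1$ for $h$ and $k$, and locally uniform convergence for $m$.

*Lemma 7:* Each $\Theta_L$ is compact, and $D_n$ and $D$ are continuous on it. Under the assumptions of Theorem 3,

$$\sup_\theta|D_n(\theta)-D(\theta)|=o(n^{-1/4})\quad\text{almost surely.}$$

*Proof:* On $\Theta_{N,R}$, the value $|m(0)|\le NE|V_0|$ is bounded. The moment bound, the exponential envelopes, and the Arzelà–Ascoli theorem give relative compactness.

The zero mean and (4) pass to limits by uniform integrability, and the moment bound does so by Fatou's lemma. The numbers $g_l^*$ and $(h^{-1})_j$ depend continuously on $h$ and $k$. The normalization of $k$ is preserved, since the envelope bounds the index of its first nonzero entry.

Uniform truncation of the series (1) shows that $\Phi_\theta$ and $E_\theta m(V_0)$ are continuous in $\theta$. The bound on $\varphi$ in Lemma 1 is uniform on $\Theta_{N,R}$, so $f_V$ is continuous in $\theta$ in the supremum norm. All the defining conditions are therefore closed, and the first assertion follows.

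All the transforms in $D_n$ and $D$ have modulus at most one. Hence $\sup_\theta|D_n-D|\le\Delta_n$, where $\Delta_n$ is the sum, with weights $2^{-q}$, of the errors $|\hat\Phi_n-\Phi|$ at $(\mathbf t_q,\mathbf u_q)$, $(\mathbf t_q,0)$, and $(0,\mathbf u_q)$.

At each of these points, $\hat\Phi_n$ differs by at most $2q/n$ from a stationary average $n^{-1}\sum A_lW_l$. Here $A_l$ is the factor containing the signals and $W_l$ is the factor containing the noises. The two sequences are independent and have modulus one, so

$$|\operatorname{cov}(A_0W_0,A_lW_l)|\le|\operatorname{cov}(A_0,A_l)|+|\operatorname{cov}(W_0,W_l)|.$$

Let $l>q$. Setting $\xi_r=0$ for $r\le q$ makes $A_l$ independent of $A_0$. Since $m$ is Lipschitz, this changes $A_l$ by at most $Cq\rho^{l-q}$ in $L^1$, for some $\rho<1$. The second covariance is bounded by a constant times the mixing coefficient at lag $l-q$. Summing over $l$ and then over $q$ gives $E\Delta_n^2\le C/n$.

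Along $n=l^3$, the series $\sum n^{1/2}E\Delta_n^2$ converges, so $n^{1/4}\Delta_n\to0$ almost surely on this subsequence. Between consecutive cubes, $\Delta_n$ changes by $O(1/l)=O(n^{-1/3})$. This proves the second assertion. ■
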